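\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\T}{\top}
\newcommand{\hb}{\widehat\beta}
\newcommand{\htt}{\widehat t}
\newcommand{\td}{\widetilde}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Exact Control in Neyman--Pearson Linear Classification\\[4pt]
by Learning from Mistakes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
If a feature combination is fixed in advance, thresholding it at an order
statistic gives the prioritized class an accuracy with a known beta
distribution. This property is generally lost when the combination is learned
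from the same observations, and the usual remedies are to split the sample or
to correct the threshold asymptotically. We show that the property can be
kept. The combination is learned only from observations that the current
classifier gets wrong by a margin, and the margin is shrunk gradually. Apart
from a starting sample of polylogarithmic size per feature, one sample
determines both the combination and the threshold. For every distribution,
dimension and sample size, the resulting linear classifier meets the control
level in expectation or with a prescribed probability, as chosen. Under
regularity conditions, but without a model, its accuracy follows the beta law
up to an error that vanishes faster than any power of the sample size. At the
same time its combination attains the minimax rate, which is faster than that
of empirical utility maximization. The number of features may grow almost as
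fast as the sample size, or exceed it if the oracle is sparse. The accuracy of
the other class can be tested and bounded from the training data with
finite-sample validity.

\medskip
\noindent KEY WORDS: Distribution-free inference; Feature selection; Minimax
rate; One-sided kernel; Over-optimism; Statistically equivalent blocks.

\section{Introduction}

A diagnostic test is often required to reach a stated sensitivity and is then
judged by its specificity. Neyman--Pearson classification formalizes this
practice: the accuracy of a prioritized class is held at a level $\rho$, and
the accuracy of the other class is maximized. Since the accuracy of a learned
classifier is random, the constraint is imposed either on its mean or with a
given probability $\delta$. Following Huang (2026a), we call these criteria
control-in-expectation (CiE) and control-in-probability (CiP). For a single
prespecified score, an order statistic meets either one exactly for every
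continuous distribution (Wilks, 1941). This article concerns a linear
combination of features that has to be learned.

One approach learns the combination on part of the sample and takes the order
statistic from the rest, as in the umbrella algorithm of Tong, Feng and Li
(2018). Control is then exact, but each observation serves only one of the two
purposes. Wang et al.\ (2024) avoided the split under the linear discriminant
analysis model, with asymptotic control, and saw little prospect of doing so
nonparametrically. Conformal methods that reuse the training data generally
lack a CiP guarantee (Bian and Barber, 2023). Known guarantees assume
stability of the algorithm or allow a doubled error level (Liang and Barber,
2025; Cheng, Liang and Barber, 2026). Certain convex programs do have an exact
beta law (Campi and Garatti, 2008; Ramponi and Campi, 2018), but a convex
surrogate need not be consistent for the best linear classifier.

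The other approach optimizes the criterion of interest on all the data. The
finite-sample theory of Cannon et al.\ (2002) and Scott and Nowak (2005) pays
for this with a tolerance in the control level that grows with the dimension.
Huang and Sanda (2022) established cube root asymptotics for empirical utility
maximization (EUM). Huang (2026a) showed that over-optimism makes the EUM
classifier miss its control level by order $n^{-2/3}$, and removed that bias by
adapting cross-audit projection (Huang, 2026b). The corrected classifiers are
justified asymptotically, in fixed dimension, and their combination loses
utility of order $n^{-2/3}$.

These results suggest a choice between exact control and full use of the data.
Our first objective is to show that, for smooth distributions, no such choice
is needed. We construct a linear classifier whose prioritized accuracy $\psi_0$
satisfies
\begin{equation}\label{head}
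\delta\le\Pr(\psi_0\ge\rho)\le\delta+e^{-c\log^2n},
\end{equation}
with a parallel statement for CiE. The first inequality holds for all
distributions and sample sizes, and the second under regularity conditions.
Only a polylogarithmic number of observations per feature is withheld from
threshold estimation. Nevertheless, with $k$ features and smoothness $s\ge2$,
the combination loses utility of order $(k/n)^{2s/(2s+1)}$, the minimax rate
for the entire sample. Our second objective is inference on the other class,
for which the training data turn out to support an exact binomial test. Both
results allow feature selection.

Two ingredients are known. The first is that a region may be cut away
sequentially, in the light of the points already removed, without disturbing
the law of the remaining probability. This is the theory of statistically
equivalent blocks (Tukey, 1947; Fraser, 1951; Kemperman, 1956). A similar
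restriction on what the analyst sees underlies interactive testing (Lei and
Fithian, 2018; Cheng, Spector and Janson, 2025). The second is that kernel
smoothing improves on cube root rates (Horowitz, 1992; Feng, Ning and Zhao,
2022). Smoothing was proposed for the present problem by Meisner et al.\
(2021), and shrinking margins are familiar from active learning (Balcan, Broder
and Zhang, 2007). What is new is that the regions cut away can be kept almost
entirely inside the error region of the \emph{final} classifier, which is
unknown when they are cut, and still carry enough information to learn that
classifier at the optimal rate.

Throughout, accuracy means the probability of classifying a future observation
correctly, given the training data. Section~2 gives the finite-sample
guarantees. Section~3 constructs the classifier and states the main theorem,
and Section~4 gives lower bounds. Section~5 discusses limitations. All proofs
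are in the Appendix.

\section{Control with a learned combination: a finite-sample analysis}

Let $M_d\in\mathbb R^k$, $k\ge2$, be the feature vector of class $d=0,1$, with
distribution $P_d$. The classifier $\theta=(t,b)$ assigns $x$ to class~0 when
$b^\T x\le t$. Its accuracies are
\[
\psi_0(t,b)=\Pr(b^\T M_0\le t),\qquad \psi_1(t,b)=\Pr(b^\T M_1>t).
\]
For a fixed $\rho\in(0,1)$, put $\tau(b)=\inf\{t:\psi_0(t,b)\ge\rho\}$ and
$\phi(b)=\psi_1\{\tau(b),b\}$. The oracle combination $\beta$ maximizes $\phi$
subject to $\|b\|=1$, where the norm is Euclidean. Write
$\theta^*=(\tau(\beta),\beta)$. We observe independent samples $M_{d,i}$,
$i=1,\ldots,n_d$, and set $n=n_0+n_1$.

\subsection{Scans}

Think of the observations as sealed. A \emph{scan} consists of a fixed number
$T$ of steps. At step $\ell=0,\ldots,T-1$, it chooses sets $A_{0,\ell}$ and
$A_{1,\ell}$ and opens the class~$d$ observations that lie in $A_{d,\ell}$. The
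sets may depend measurably on the observations opened earlier, on the sample
sizes, and on anything independent of the two samples. At the end, the scan
uses the same information to return a combination $\hb$.

Let $O_d=\bigcup_\ell A_{d,\ell}$, and let $N$ be the number of opened class~0
observations. Every opened observation is counted as a mistake. Thus, for a
rank $r\in\{0,\ldots,n_0\}$, the threshold is
\begin{equation}\label{thr}
\htt=\mbox{the $(r-N)$th largest $\hb^\T M_{0,i}$ among the sealed
observations}
\end{equation}
if $N<r$, and $\htt=\infty$ otherwise. Class~1 accuracy is estimated by
\[
\widehat\psi_1=n_1^{-1}\#\{i:M_{1,i}\notin O_1,\ \hb^\T M_{1,i}>\htt\,\}.
\]

\subsection{Guarantees for every scan}

\begin{prop}\label{scan}
For every scan, all $P_0$, $P_1$, and all sample sizes, the following hold.

(i) On an extension of the probability space there is a variable
$B\sim\mathrm{Beta}(n_0+1-r,r)$, with $B=1$ if $r=0$, such that
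$\psi_0(\htt,\hb)\ge B$. Moreover, when $N<r$ and
$P_0\{x:\hb^\T x=\htt\,\}=0$,
\begin{equation}\label{waste}
\psi_0(\htt,\hb)-B=P_0\{x\in O_0:\hb^\T x\le\htt\,\}.
\end{equation}

(ii) For every $\phi_0\in(0,1)$, integer $j$, and $a\in(0,1/2]$,
\begin{gather*}
\Pr\{\psi_1(\htt,\hb)\le\phi_0,\ n_1\widehat\psi_1\ge j\}
\le\Pr\{\Bin(n_1,\phi_0)\ge j\},\\
\Pr\left[\psi_1(\htt,\hb)\ge\widehat\psi_1-\{\log(1/a)/(2n_1)\}^{1/2}\right]
\ge1-a.
\end{gather*}
\end{prop}

Proposition~\ref{scan} is a version of the classical theorem on equivalent
blocks. The variable $B$ has the law that the accuracy of a prespecified
continuous score would have, and
\[
E(B)=1-r/(n_0+1),\qquad \Pr(B\ge\rho)=\Pr\{\Bin(n_0,1-\rho)\ge r\}.
\]
For CiE take the largest $r$ with $E(B)\ge\rho$, and for CiP the largest $r$
with $\Pr(B\ge\rho)\ge\delta$. If $r<n_0$, randomize between $r$ and $r+1$,
independently of the data, to obtain equality. We call the result the
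\emph{calibrated rank}. It depends on neither the scan nor the dimension.
Part~(ii) says that the exact binomial test of a prespecified target $\phi_0$,
and Hoeffding's confidence bound, apply as if $\widehat\psi_1$ came from an
independent validation study of size $n_1$.

For most scans these guarantees are very conservative. Equation~(\ref{waste})
identifies the loss as the probability of the opened region that the final
classifier gets right. Opening a region is therefore free if that region ends
up being misclassified anyway.

\section{A classifier that learns from its mistakes}

\subsection{Construction}

The gradient of $\phi$ is proportional to the difference between the two class
means on the decision boundary. Each mean can be extrapolated from the side of
the boundary on which that class is misclassified. Fix an integer $s\ge2$ and
a Lipschitz function $K$ on $\mathbb R$ that vanishes outside $(1,2)$, with
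\[
\int K(u)\,du=1,\qquad \int u^jK(u)\,du=0\quad(j=1,\ldots,s-1).
\]
A suitable polynomial multiple of $(u-1)(2-u)$ on $(1,2)$ has these properties.
Let $\overline K(y)=\int_{-\infty}^yK(u)\,du$. For a classifier $\theta=(t,b)$
and a margin $h>0$, put $y_{d,i}=(-1)^d(b^\T M_{d,i}-t)/h$ and
\[
\td\psi_d(\theta)=1-\frac1{n_d}\sum_i\overline K(y_{d,i}),\qquad
\td\mu_d(\theta)=\frac{\sum_iK(y_{d,i})M_{d,i}}{\sum_iK(y_{d,i})},
\]
with $\td\mu_d=0$ if the denominator vanishes. These statistics involve only
observations with $y_{d,i}>1$, that is, those misclassified by more than $h$.

Let $q$ be a known bound on the number of nonzero entries of $\beta$. The
choice $q=k$ imposes no restriction. For $n\ge3$, set $\omega=\log n$ and
\begin{gather*}
q'=\min(k,\lceil q\omega^3\rceil),\qquad p=q'\log(ek/q'),\qquad
m=\lceil p\omega^{15}\rceil,\qquad T=2\lceil\omega^3\rceil,\\
\eta=\omega^{-1},\qquad h_*=(p/n)^{1/(2s+1)},\qquad
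h_\ell=\max\{h_*,\ \omega^{-2}(1-\omega^{-2})^\ell\}.
\end{gather*}
The effective dimension $p$ equals $k$ when $q=k$. Let $H$ keep the $q'$
entries of a vector that are largest in absolute value and set the others to
zero.

A separate starting sample of $m$ observations per class supplies
$\theta_0=(t_0,b_0)$. This is the EUM classifier of that sample: $b_0$ maximizes
the empirical version of $\phi$ over unit vectors with at most $q$ nonzero
entries, and $t_0$ is the empirical version of $\tau(b_0)$. At step $\ell$,
open
\[
A_{0,\ell}=\{x:b_\ell^\T x>t_\ell+h_\ell\},\qquad
A_{1,\ell}=\{x:b_\ell^\T x<t_\ell-h_\ell\}.
\]
Evaluate $\td\psi_0$, $\td\mu_0$ and $\td\mu_1$ at $\theta_\ell$ with margin
$h_\ell$, and update by
\begin{equation}\label{upd}
\begin{split}
&g=\eta(I-b_\ell b_\ell^\T)(\td\mu_1-\td\mu_0),\qquad \bar b=H(b_\ell+g),\\
&\bar t=t_\ell+\eta(\rho-\td\psi_0)+(\bar b-b_\ell)^\T\td\mu_0,\qquad
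\theta_{\ell+1}=(\bar t,\bar b)/\|\bar b\|.
\end{split}
\end{equation}
Here $\|\bar b\|\ge1$, because $g$ is orthogonal to $b_\ell$, so that
$b_\ell+g$ already has norm at least one on the support of $b_\ell$. Finally,
set $\hb=b_T$ and take $\htt$ from~(\ref{thr}). We call $(\htt,\hb)$ the
\emph{mistake-driven} (MD) classifier. It comes from a scan, so
Proposition~\ref{scan} applies, and would apply with any other tuning
constants. After the start it requires $O(nk\log^3n)$ operations.

\subsection{Exact control and utility}

The distributions and $k$ may vary with $n$. Let $L\ge2$ be a constant, and let
$\mathcal N=\{\theta\in\mathbb R^{k+1}:\|\theta-\theta^*\|\le1/L\}$.

\begin{condition}[Sample sizes and dimension]\label{c1}
The ratio $n_1/n_0$ is bounded away from zero and infinity, $\beta$ has at most
$q$ nonzero entries, and $p(\log n)^a/n\to0$ for every $a>0$.
\end{condition}
\begin{condition}[Separation and curvature]\label{c2}
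For all $t$ and all unit vectors $b$,
$\max\{\rho-\psi_0(t,b),\ \phi(\beta)-\psi_1(t,b)\}\ge\|b-\beta\|^2/L$.
\end{condition}
\begin{condition}[Smoothness]\label{c3}
On $\mathcal N$ and for $d=0,1$, the derivatives of $\psi_d$ up to order $s+1$
exist and have operator norms at most $L$, and the density
$f_d=(-1)^d\partial\psi_d/\partial t$ is at least $1/L$.
\end{condition}
\begin{condition}[Tails]\label{c4}
For $d=0,1$, all unit vectors $u$, all $(t,b)\in\mathcal N$ and all $h>0$,
\[
E\,e^{(u^\T M_d)^2/L^2}\le L,\qquad
E\left\{e^{(u^\T M_d)^2/L^2}\,1(|b^\T M_d-t|\le h)\right\}\le Lh.
\]
\end{condition}

For fixed absolutely continuous distributions satisfying Condition~\ref{c3},
Condition~\ref{c2} says that $\beta$ is unique and that $\phi$ has a
nonsingular Hessian on the sphere at $\beta$. Conditions~\ref{c3} and~\ref{c4}
hold with every $s$ for normal mixtures whose means are bounded in norm and
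whose covariance eigenvalues are bounded away from zero and infinity. These
include all four simulation scenarios of Huang (2026a). The likelihood ratio
need not have linear level sets. Put $\lambda=f_1(\theta^*)/f_0(\theta^*)$.

\begin{theorem}\label{main}
Suppose that Conditions~\ref{c1}--\ref{c4} hold and that
$r=n_0(1-\rho)+O(n^{1/2})$. Let $B$ be the beta variable of
Proposition~\ref{scan} for the MD classifier.

(i) For some $c>0$ and all large $n$,
\[
\Pr\left\{0\le\psi_0(\htt,\hb)-B\le e^{-c\log^2n}\right\}\ge1-e^{-c\log^2n}.
\]

(ii) The combination satisfies
$E\{\phi(\beta)-\phi(\hb)\}=O\{(p/n)^{2s/(2s+1)}\}$, and
\begin{equation}\label{regret}
\phi(\beta)-\psi_1(\htt,\hb)=\lambda(B-\rho)+R,\qquad
E|R|=O\{(p/n)^{2s/(2s+1)}\}.
\end{equation}

(iii) The variable
$n_1^{1/2}\{\widehat\psi_1-\psi_1(\htt,\hb)\}/[\phi(\beta)\{1-\phi(\beta)\}]^{1/2}$
converges in distribution to the standard normal.
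\end{theorem}

The proof rests on a comparison of two scales. With margin $h$, the boundary is
located to within $h^s+\{p/(nh)\}^{1/2}$. This is much less than $h$ as long as
$(p/n)^{1/3}\ll h\ll1$, so a region opened at one step is almost never
reclaimed by later steps. Since $s\ge2$, the optimal bandwidth $h_*$ lies in
this range. The EUM classifier fits the data at the cube root scale, where the
comparison fails.

\begin{coroll}\label{cor}
With the calibrated rank for CiE or CiP, respectively, the MD classifier
satisfies
\[
\rho\le E\,\psi_0(\htt,\hb)\le\rho+e^{-c\log^2n},\qquad
\delta\le\Pr\{\psi_0(\htt,\hb)\ge\rho\}\le\delta+e^{-c\log^2n}.
\]
The lower bounds require no conditions. The upper bounds hold under
Conditions~\ref{c1}--\ref{c4}, for some $c>0$ and all large $n$.
\end{coroll}

Thus under-control is absent at every order of an asymptotic expansion, and no
bias has to be estimated. For fixed $k$, the utility lost through the
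combination is $O(n^{-4/5})$ when $s=2$, compared with order $n^{-2/3}$ for the
EUM classifier and its threshold corrections. Part~(iii) shows that
$\widehat\psi_1$ has the precision of an independent validation sample of size
$n_1$.

\begin{remark}
Condition~\ref{c1} allows $k=n^{1-\epsilon}$ without sparsity, and
$q\log k=n^{1-\epsilon}$ with it. Parts~(i) and~(iii) have the same form
throughout this range. The dimension, and the selection of features, affect the
utility of the classifier but not its calibration.
\end{remark}

\section{Optimality}

Expansion~(\ref{regret}) has a term for the threshold and a term for the
combination. Let $\sigma^2=\rho(1-\rho)$, let $\Phi$ be the standard normal
distribution function, and let $z_\delta=\Phi^{-1}(\delta)$. With the calibrated
CiP rank, the Berry--Esseen theorem gives
\[
\Pr\{\lambda(B-\rho)\le\lambda\sigma y\,n_0^{-1/2}\}
=\Phi(y-z_\delta)+O(n_0^{-1/2})
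\]
for each fixed $y$. The next result bounds both terms from below.

\begin{theorem}\label{lower}
(i) Consider any rule that returns a linear classifier $(\check t,\check b)$
from samples of sizes $n_0$ and $n_1$, and that satisfies
$\Pr\{\psi_0(\check t,\check b)\ge\rho\}\ge\delta$ for all distributions. Under
Conditions~\ref{c2}--\ref{c4}, for each fixed $y>0$,
\[
\Pr\{\phi(\beta)-\psi_1(\check t,\check b)\le\lambda\sigma y\,n_0^{-1/2}\}
\le\Phi(y-z_\delta)+O(n_0^{-1/2}).
\]

(ii) Let $L$ be large enough, depending on $s$ and $\rho$. There is $c>0$ such
that, for $2\le k\le n_0$, any $n_1$, and any estimated unit vector $\check b$,
\[
\sup E\{\phi(\beta)-\phi(\check b)\}\ge c\,(k/n_0)^{2s/(2s+1)},
\]
where the supremum is over distributions satisfying
Conditions~\ref{c2}--\ref{c4}.
\end{theorem}

By part~(i), no distribution-free rule improves the positive quantiles of the
first term in~(\ref{regret}) by more than $O(n^{-1})$. By part~(ii), the bound
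on the second term has the minimax order when $q=k$, even among rules that
offer no control. Giving a competitor the starting sample as well changes the
first term by $O(mn^{-3/2})=o(p/n)$, which is negligible.

\begin{remark}
Sample splitting cannot attain both bounds. Let $k$ be fixed and $\delta>1/2$,
and suppose that $n'$ class~0 observations are used for training. The leading
term of the threshold margin, $\sigma z_\delta(n_0-n')^{-1/2}$, then grows by at
least order $n'n^{-3/2}$. By part~(ii), the combination loses at least order
$(n')^{-2s/(2s+1)}$ in the worst case. The larger of the two is at least of order
$n^{-3s/(4s+1)}$. This is $n^{-2/3}$ for $s=2$ and exceeds $n^{-3/4}$ for all
$s$, whereas the remainder in~(\ref{regret}) is $O(n^{-4/5})$ or smaller.
\end{remark}

\section{Discussion}

Using one sample for both the combination and the threshold does not by itself
cause under-control. A learner that looks only at its clear mistakes keeps the
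distribution theory of a prespecified score and still learns at the optimal
rate. This meets the two objectives of Huang (2026a), accuracy control and
training-data-based inference, with finite-sample guarantees. It also covers
feature selection, which was left open there.

The results have limitations. First, Theorem~\ref{main} assumes more smoothness
and lighter tails than the cube root theory. When $s=1$ the extrapolation bias
has the same order as the margin, and the proof fails. Second, the theorem is
asymptotic. The tuning constants were chosen to simplify the proof and are not
practical recommendations, and no numerical study is reported. When
$n_0(1-\rho)$ is small there are few mistakes to learn from. Control still
holds, but the utility may be poor, and the classifier is trivial if $N\ge r$.
Finally, the starting value requires a combinatorial search, which is cheap only
for small $k$. Any other start computed independently of the two samples keeps
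the guarantees of Proposition~\ref{scan}. It also keeps Theorem~\ref{main} if it
has the sparsity and the accuracy used in Step~1 of the proof.

\section*{Appendix: Technical details}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Positive constants $c$ and $C$ may change from line to line. They do not depend
on $n$, $k$ or $q$, and they depend on the distributions only through $L$.

\subsection*{Proof of Proposition~\ref{scan}}

Fix $d$, and condition on the sample of the other class and on all auxiliary
information. Let $O^\ell$ be the union of the first $\ell$ sets chosen for
class~$d$, and let $v_\ell=P_d(O^\ell)$, with $v_0=0$. Call the indices and
values opened so far the history. The next set is a function of the history.
Hence, by induction, given the history after $\ell$ steps, the sealed
observations are independent, each with law $P_d$ conditioned on the complement
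of $O^\ell$.

Generate a second history from independent uniform variables
$U_1,\ldots,U_{n_d}$. At its $\ell$th step, open the indices with
$v_{\ell-1}<U_i\le v_\ell$, and give them independent values drawn from $P_d$
conditioned on $O^\ell\setminus O^{\ell-1}$. By the same induction, the
remaining $U_i$ are independent and uniform on $(v_\ell,1]$ given this history.
In both experiments, the next step opens each sealed index independently with
probability $(v_{\ell+1}-v_\ell)/(1-v_\ell)$, and the opened values have the
same law. The two histories are therefore equal in distribution.

Take $d=0$. Given the final history, define
\begin{equation}\label{G}
G(t)=P_0(O_0\cup\{x:\hb^\T x>t\}),\qquad Q(u)=\inf\{t:G(t)\le u\}.
\end{equation}
The function $G$ is nonincreasing and right-continuous, so $Q(u)\le t$ if and
only if $u\ge G(t)$. For a sealed index, $Q(U_i)$ thus has conditional
distribution function $\{1-G(t)\}/(1-v_T)$. This is also the conditional
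distribution function of a sealed score $\hb^\T M_{0,i}$. We may therefore
realize the $U_i$ on an extension of the original space so that the sealed
scores equal $Q(U_i)$. Let $U_{(r)}$ be the $r$th smallest $U_i$, with
$U_{(0)}=0$. Since $Q$ is nonincreasing,
\begin{equation}\label{couple}
N<r\iff U_{(r)}>P_0(O_0),\qquad\mbox{and in that case }\htt=Q(U_{(r)}).
\end{equation}
Put $B=1-U_{(r)}$. If $N\ge r$, then $\psi_0(\htt,\hb)=1\ge B$. Otherwise
$1-\psi_0(\htt,\hb)\le G(\htt\,)\le U_{(r)}$. The last inequality is an equality
when $G$ is continuous at $\htt$, which gives~(\ref{waste}).

Take $d=1$. Given the class~0 sample, $\htt$ is a function of the history, so
$\{x:\hb^\T x\le\htt\,\}$ may be appended as one more set. Then
\begin{equation}\label{one}
\widehat\psi_1=n_1^{-1}\#\{i:U_i>v\},\qquad
v=1-\psi_1(\htt,\hb)+P_1\{x\in O_1:\hb^\T x>\htt\,\}.
\end{equation}
If $\psi_1(\htt,\hb)\le\phi_0$, then $n_1\widehat\psi_1$ is at most
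$\#\{i:U_i>1-\phi_0\}$, which is $\Bin(n_1,\phi_0)$. Also
$\widehat\psi_1-\psi_1(\htt,\hb)\le\sup_u\{u-F(u)\}$, where $F$ is the empirical
distribution function of the $U_i$. By Massart (1990), this supremum exceeds $x$
with probability at most $\exp(-2n_1x^2)$, provided that this bound is at most
$1/2$. This proves~(ii).

\subsection*{Preliminaries}

Put $\mu_d=-\nabla_b\psi_d/(\partial\psi_d/\partial t)$ on $\mathcal N$. Since
$\psi_d$ is scale invariant, $b^\T\mu_d=t$, so $\mu_1-\mu_0$ is orthogonal to
$b$. By Condition~\ref{c3} and the implicit function theorem, $\tau$ and $\phi$
have three bounded derivatives on $\|b-\beta\|\le c$. There $\nabla\tau=\mu_0$
and $\nabla\phi=f_1(\mu_1-\mu_0)$, the right sides being evaluated at
$(\tau(b),b)$. As $\phi$ is scale invariant, $\nabla\phi(\beta)=0$.

Write $z=\psi_0(\theta)-\rho$. Let $b$ be a unit vector, and suppose that
$\|b-\beta\|+|z|\le c$. Monotonicity in $t$ and $f_0\ge1/L$ give
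$|t-\tau(b)|\le L|z|$. It follows that
\begin{align}
\|\theta-\theta^*\|&\le C(\|b-\beta\|+|z|),\label{dist}\\
\mu_1(\theta)-\mu_0(\theta)&=\nabla\phi(b)/f_1\{\tau(b),b\}+O(|z|),\label{grad}\\
\psi_1(\theta)&=\phi(b)-\lambda z+O(|z|\,\|b-\beta\|+z^2).\label{util}
\end{align}
Condition~\ref{c2} at $t=\tau(b)$ and Taylor's theorem give
\begin{equation}\label{quad}
\|b-\beta\|^2/L\le\phi(\beta)-\phi(b)\le C\|b-\beta\|^2,\qquad
\|\nabla\phi(b)\|\le C\|b-\beta\|,
\end{equation}
and
\begin{equation}\label{mono}
(b-\beta)^\T\nabla\phi(b)=2\{\phi(b)-\phi(\beta)\}+O(\|b-\beta\|^3)
\le-\|b-\beta\|^2/L.
\end{equation}

Call a vector sparse if it has at most $3q'+1$ nonzero entries, and let
$\|w\|_*$ be the supremum of $a^\T w$ over sparse unit vectors $a$. With
$\td\psi_d$ computed at margin $h$, define
\[
\varepsilon(h)=\max_d\sup_\theta\left\{|\td\psi_d(\theta)-\psi_d(\theta)|
+\|\nabla\td\psi_d(\theta)-\nabla\psi_d(\theta)\|_*\right\},
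\]
where $\theta-\theta^*$ ranges over sparse vectors of norm at most $h$. Taking
the supremum allows the same data to be used at every step. The two lemmas below
assume Conditions~\ref{c1}--\ref{c4}.

\begin{lemma}\label{est}
If $3h<1/L$, $x\ge0$ and $p+x\le nh$, then with probability at least
$1-Ce^{-x}$,
\[
\varepsilon(h)\le C\left[h^s+\{(p+x)/(nh)\}^{1/2}\right].
\]
\end{lemma}

\begin{proof}
We have $E\td\psi_d(t,b)=\int K(u)\psi_d\{t+(-1)^duh,b\}\,du$, and this identity
may be differentiated because $K$ is bounded and $M_d$ is integrable. Taylor
expansion in $t$ and the moment conditions on $K$ bound the biases of
$\td\psi_d$ and $\nabla\td\psi_d$ by $Ch^s$.

For the stochastic part, put $X=(1,-M_d^\T)^\T$. Let $w=(u,a)$ be a pair of
sparse vectors in the unit ball of $\mathbb R^{k+1}$, let $\theta=\theta^*+hu$,
and let $\xi_w=K\{(-1)^{d+1}\theta^\T X/h\}\,a^\T X$. Up to sign,
$h\,a^\T\nabla\td\psi_d(\theta)$ is the sample mean of $\xi_w$. Since $K$ is
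Lipschitz and supported on $[1,2]$,
\[
|\xi_w-\xi_{w'}|\le C\left\{|(u-u')^\T X|\,|a^\T X|+|(a-a')^\T X|\right\}
\left\{1(|\theta^\T X|\le2h)+1(|\theta'^\T X|\le2h)\right\}.
\]
Condition~\ref{c4} then gives $E|\xi_w-\xi_{w'}|^j\le j!\,(C\|w-w'\|)^jh$ for all
$j\ge2$. By Bernstein's inequality (Boucheron, Lugosi and Massart, 2013,
Theorem~2.10), the centered sample mean of $\xi_w-\xi_{w'}$ is at most
\[
C\|w-w'\|\{(hy/n)^{1/2}+y/n\}
\]
in absolute value, except with probability $2e^{-y}$.

For $j\ge1$, the index set has a $2^{-j}$-net with at most $e^{Cpj}$ points. Link
each point of this net to a nearest point of the previous one, starting from
$\xi_0=0$. Apply the last bound to all links at level $j$ with
$y=Cpj+j+x$. The links have length $O(2^{-j})$ and $\xi_w$ is continuous in $w$.
Summing over $j$ therefore bounds the supremum of the centered sample means by
$C[\{h(p+x)/n\}^{1/2}+(p+x)/n]$, except with probability $Ce^{-x}$. Dividing by
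$h$ gives the bound for the gradient. For $\td\psi_d$ itself, apply Hoeffding's
inequality at $\theta^*$ and integrate the gradient along the segment from
$\theta^*$ to $\theta$.
\end{proof}

\begin{lemma}\label{step}
There are constants $D\ge1$, $c$ and $C$ with the following property for large
$n$. Let $e_\ell=\|b_\ell-\beta\|+D|\psi_0(\theta_\ell)-\rho|$. If
$e_\ell+\varepsilon(h_\ell)\le c$ and $\|\theta_\ell-\theta^*\|\le h_\ell$, then
\[
e_{\ell+1}\le(1-c\eta)e_\ell+C\eta\,\varepsilon(h_\ell).
\]
\end{lemma}

\begin{proof}
Drop the subscript $\ell$ and write $\varepsilon=\varepsilon(h)$. The vector
$\theta-\theta^*$ is sparse, and
$\td\mu_d=-\nabla_b\td\psi_d/(\partial\td\psi_d/\partial t)$. Hence
$\|\td\mu_d-\mu_d\|_*\le C\varepsilon$. Let $g^\circ=\eta(\mu_1-\mu_0)$. Since $b$
is sparse and orthogonal to $g^\circ$, we have
$\|g-g^\circ\|_*\le C\eta\varepsilon$. By~(\ref{grad}), (\ref{quad})
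and~(\ref{mono}), and because $\eta\to0$,
\begin{equation}\label{pop}
\|b+g^\circ-\beta\|\le(1-c\eta)\|b-\beta\|+C\eta|z|.
\end{equation}

Next we claim that, for any vector $w$,
\begin{equation}\label{hard}
\|H(w)-\beta\|\le(1+2\omega^{-3/2})\|w-\beta\|_*.
\end{equation}
This is trivial if $q'=k$. Otherwise, let $S$ be the set of retained indices and
$S'$ the part of the support of $\beta$ outside $S$. Then
$H(w)-\beta=(w-\beta)_{S\cup S'}-w_{S'}$. At least $q'-q$ indices in $S$ lie
outside the support of $\beta$, and their entries dominate those of $w_{S'}$.
Thus $\|w_{S'}\|^2\le\{q/(q'-q)\}\|(w-\beta)_S\|^2$, which proves~(\ref{hard}).

Since $\|\bar b\|\ge1$, normalization is projection onto the unit ball and does
not increase the distance to $\beta$. As $\omega^{-3/2}=o(\eta)$, inequalities
(\ref{pop}) and~(\ref{hard}) yield
\begin{equation}\label{bstep}
\|b_{\ell+1}-\beta\|\le(1-c\eta)\|b-\beta\|+C_1\eta(|z|+\varepsilon)
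\end{equation}
for a constant $C_1\ge1$.

On the union of their supports, $\bar b$ is at least as close to $b+g$ as $b$ is.
Hence $\|\bar b-b\|\le2\|g\|_*$, and both $\|\bar b-b\|$ and $|\bar t-t|$ are at
most $C\eta\Delta$, where $\Delta=\|b-\beta\|+|z|+\varepsilon$. Normalization
leaves $\psi_0$ unchanged, so by Taylor's theorem and~(\ref{upd}),
\begin{align*}
\psi_0(\theta_{\ell+1})-\rho
&=z+f_0(\theta)\{\bar t-t-(\bar b-b)^\T\mu_0\}+O(\eta^2\Delta^2)\\
&=\{1-\eta f_0(\theta)\}z+O(\eta\varepsilon+\eta^2\Delta^2).
\end{align*}
Take absolute values, multiply by $D=2LC_1$, and add~(\ref{bstep}). The lemma
follows because $1/L\le f_0\le L$ and $\eta\to0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}

Take $n$ large, and write $\tau=\tau(\beta)$. By Condition~\ref{c1},
$\omega^2h_*\to0$. Also $h_*\ge n^{-1/5}$ and $\{p/(nh_*)\}^{1/2}=h_*^s$.

\emph{Step 1: the start.} Half-spaces with at most $q$ nonzero coefficients have
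Vapnik--Chervonenkis dimension at most $Cq\log(ek/q)\le Cp$, by Sauer's lemma
and a union over supports. For a class of dimension $V$, the expected uniform
deviation of $m$ observations is at most $C(V/m)^{1/2}$ (Boucheron et al., 2013,
Chapter~13). With the bounded differences inequality, this shows that, except
with probability $Ce^{-\omega^2}$, all the empirical accuracies in the starting
sample are within
\[
\gamma=C\{(p+\omega^2)/m\}^{1/2}=O(\omega^{-13/2})
\]
of the true ones. The classifier $(\tau+L\gamma,\beta)$ is then empirically
feasible. Hence $\psi_0(\theta_0)\ge\rho-\gamma$ and
$\psi_1(\theta_0)\ge\phi(\beta)-C\gamma$, and Condition~\ref{c2} gives
$\|b_0-\beta\|\le C\gamma^{1/2}$. Since $t_0$ is an empirical quantile,
Condition~\ref{c3} gives $|\psi_0(\theta_0)-\rho|\le C\gamma$. Therefore
$e_0\le\omega^{-3}=h_0/\omega$.

\emph{Step 2: the error stays far below the margin.} Let $\mathcal G$ be the
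event that $e_0\le h_0/\omega$ and that the bound of Lemma~\ref{est} holds with
$x=\omega^2$ at each of the deterministic margins $h_0,\ldots,h_T$. Its
complement has probability at most $CTe^{-\omega^2}$. On $\mathcal G$, uniformly
in $\ell$,
\[
\varepsilon(h_\ell)\le C(h_\ell^s+\omega h_*^s)
\le Ch_\ell(\omega^{-2}+\omega h_*)=o(h_\ell/\omega).
\]
Suppose that $e_\ell\le h_\ell/\omega$. Then
$\|\theta_\ell-\theta^*\|\le Ch_\ell/\omega\le h_\ell$ by~(\ref{dist}), and
Lemma~\ref{step} gives
\[
e_{\ell+1}\le\{1-c\omega^{-1}+o(\omega^{-1})\}h_\ell/\omega
\le(1-\omega^{-2})h_\ell/\omega\le h_{\ell+1}/\omega.
\]
By induction, on $\mathcal G$,
\begin{equation}\label{track}
\|b_\ell-\beta\|\le h_\ell/\omega,\qquad|t_\ell-\tau|\le Ch_\ell/\omega
\qquad(\ell=0,\ldots,T).
\end{equation}

\emph{Step 3: the rate.} For $\ell\ge T/2$ we have $h_\ell=h_*$. Iterating
Lemma~\ref{step} over these steps gives
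$e_T\le e^{-c\omega^2}+C\varepsilon(h_*)$ on $\mathcal G$. Integrating the tail
bound of Lemma~\ref{est} over $0\le x\le\omega^2$ gives
$E\{\varepsilon(h_*)^21_{\mathcal G}\}\le Ch_*^{2s}$. Thus
\begin{equation}\label{rate}
E\|\hb-\beta\|^2\le Ch_*^{2s}=C(p/n)^{2s/(2s+1)}.
\end{equation}
The first assertion of~(ii) follows from~(\ref{quad}).

\emph{Step 4: opened regions remain mistakes.} Work on $\mathcal G$, and put
$t_\pm=\tau\pm h_*/2$. If $x\in A_{0,\ell}$ and $\hb^\T x\le t_+$, then
\[
(b_\ell-\hb)^\T x>h_\ell-h_*/2-|t_\ell-\tau|\ge h_\ell/4.
\]
On the other hand, $\|b_\ell-\hb\|\le2h_\ell/\omega$ by~(\ref{track}). By the
first part of Condition~\ref{c4}, which holds in every direction, the set of
such $x$ has $P_0$-measure at most $L\exp\{-\omega^2/(64L^2)\}$. The same
argument applies to class~1. Summing over $\ell$,
\begin{equation}\label{leak}
P_0\{x\in O_0:\hb^\T x\le t_+\}+P_1\{x\in O_1:\hb^\T x>t_-\}\le e^{-c\omega^2}.
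\end{equation}

\emph{Step 5: the threshold.} By Condition~\ref{c3}, (\ref{track})
and~(\ref{leak}), the function $G$ in~(\ref{G}) satisfies
\[
G(t_+)\le1-\rho-h_*/(4L),\qquad G(t_-)\ge1-\rho+h_*/(4L)
\]
on $\mathcal G$. Let $\mathcal G'$ be the intersection of $\mathcal G$ with
$\{|B-\rho|<h_*/(4L)\}$. By Hoeffding's inequality and the assumption on $r$, the
latter event fails with probability at most $2\exp(-cnh_*^2)$. Hence
$\Pr(\mathcal G')\ge1-e^{-c\omega^2}$. On $\mathcal G'$,
\[
P_0(O_0)\le G(t_+)<U_{(r)}<G(t_-).
\]
By~(\ref{couple}), $N<r$ and $t_-\le\htt\le t_+$. In particular
$(\htt,\hb)\in\mathcal N$, so the decision boundary has probability zero.
Part~(i) now follows from~(\ref{waste}) and~(\ref{leak}).

On $\mathcal G'$, part~(i), (\ref{util}) and~(\ref{quad}) give
\[
|R|\le C\{\|\hb-\beta\|^2+(B-\rho)^2+e^{-c\omega^2}\}.
\]
Elsewhere $R$ is bounded. Since $E(B-\rho)^2=O(n^{-1})$,
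equation~(\ref{regret}) follows from~(\ref{rate}).

\emph{Step 6: class~1.} In the notation of~(\ref{one}), inequality~(\ref{leak})
shows that, with probability tending to one,
\[
\widehat\psi_1-\psi_1(\htt,\hb)=v-F(v)+O(e^{-c\omega^2}),\qquad
|v-v^*|\le Ch_*,
\]
where $v^*=1-\phi(\beta)$. The uniform empirical process is asymptotically
equicontinuous, so $v-F(v)=v^*-F(v^*)+o_p(n^{-1/2})$. By Condition~\ref{c3},
$v^*$ is bounded away from zero and one. The central limit theorem for the
binomial distribution gives~(iii).

\subsection*{Proof of Corollary~\ref{cor}}

Condition on the rank, which is independent of the data. The lower bounds follow
from $\psi_0(\htt,\hb)\ge B$. Both calibrated ranks equal
$n_0(1-\rho)+O(n^{1/2})$, so Theorem~\ref{main}(i) applies. This gives the upper
bound for CiE. For CiP, use in addition that the density of $B$ is at most
$n_0$, and decrease $c$.

\subsection*{Proof of Theorem~\ref{lower}}

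\emph{Part (i).} Let $S$ and $S^*$ be the half-spaces assigned to class~0 by
$\theta$ and $\theta^*$. Write $\theta-\theta^*=wa$ with $w\ge0$ and $\|a\|=1$,
and let $X=(1,-M_0^\T)^\T$. The two classifiers can disagree only if
$|\beta^\T M_0-\tau(\beta)|\le w|a^\T X|$. By Condition~\ref{c4},
\begin{equation}\label{sym}
P_0(S\triangle S^*)\le\sum_{j\ge1}
\Pr\{|\beta^\T M_0-\tau(\beta)|\le jw,\ |a^\T X|\ge j-1\}
\le C\|\theta-\theta^*\|.
\end{equation}

Put $x=\sigma y\,n_0^{-1/2}+C_2/n_0$, with $C_2$ to be chosen. Let $P'$ have
density $1-x/\rho$ on $S^*$ and $1+x/(1-\rho)$ off $S^*$ with respect to $P_0$.
Then
\begin{equation}\label{tilt}
P'(S)-\rho=z-x+x\{P_0(S^*\setminus S)/\rho+P_0(S\setminus S^*)/(1-\rho)\}.
\end{equation}
We claim that $P'(S)<\rho$ whenever
$\phi(\beta)-\psi_1(\theta)\le\lambda\sigma y\,n_0^{-1/2}$. If $z<-x$, this is
immediate from~(\ref{tilt}). Otherwise Condition~\ref{c2} gives
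$\|b-\beta\|^2\le Cx$, and the lower bounds on $f_0$ and $f_1$ give
$|t-\tau(b)|\le Cx$, so that $|z|\le Cx$. Combining (\ref{dist}), (\ref{util}),
(\ref{quad}), (\ref{sym}) and~(\ref{tilt}),
\begin{align*}
\lambda\{P'(S)-\rho\}
&\le\phi(\beta)-\psi_1(\theta)-\lambda x-\|b-\beta\|^2/L+Cx\|b-\beta\|+Cx^2\\
&\le-\lambda C_2/n_0+Cx^2.
\end{align*}
This is negative if $C_2$, and then $n_0$, is large enough. The claim follows.

The rule has control under $(P',P_1)$, so the event in part~(i) has probability
at most $1-\delta$ under that pair. It is thus a test of $P'$ against $P_0$ at
level $1-\delta$. By the Neyman--Pearson lemma, the most powerful such test
rejects when many class~0 observations fall in $S^*$. Their number is
$\Bin(n_0,\rho-x)$ under $P'$ and $\Bin(n_0,\rho)$ under $P_0$. By the
Berry--Esseen theorem, its power is $\Phi(y-z_\delta)+O(n_0^{-1/2})$.

\emph{Part (ii).} Let $u_1$ be the first coordinate vector and
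$\tau=\Phi^{-1}(\rho)$. Take $P_1=N(u_1,I)$. With $P_0=N(0,I)$ and $\|b\|=1$, the
accuracies are $\Phi(t)$ and $\Phi(b_1-t)$, where $b_1$ now denotes the first
coordinate. Since $1-b_1=\|b-u_1\|^2/2$, this base model satisfies
Conditions~\ref{c2}--\ref{c4} with oracle $(\tau,u_1)$.

Let $\kappa:\mathbb R\to[0,1]$ be smooth and supported on $[-1,1]$, with
$\kappa(0)=1$. Put $h=(k/n_0)^{1/(2s+1)}\le1$ and $a=\epsilon h^s$, where
$\epsilon$ is a small constant. For a unit vector $v\in\mathbb R^{k-1}$, let
$P_{0,v}$ have density
\[
1+a\,\kappa\{(x_1-\tau)/h\}\sin(v^\T x_{-1})
\]
with respect to $N(0,I)$. This density is at most 2, so Condition~\ref{c4}
persists. The change $\Gamma$ in $\psi_0$ is at most $\epsilon$ in absolute value
everywhere. For $b_1>0$ and $Z\sim N(0,I_{k-1})$,
\[
\Gamma(t,b)=a\,E\left[\sin(v^\T Z)\,\Psi\{(t-b_{-1}^\T Z)/b_1\}\right],\qquad
\Psi(y)=\int_{-\infty}^y\kappa\{(u-\tau)/h\}\,d\Phi(u).
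\]
As $|\Psi^{(j)}|\le Ch^{1-j}$, the derivatives of $\Gamma$ of order $j\le s+1$
have operator norm at most $Cah^{1-j}\le C\epsilon$ on a fixed neighborhood of
$(\tau,u_1)$.

Let $\phi_v(g)$ be the utility of the combination $(1,g^\T)^\T$ under
$(P_{0,v},P_1)$, and put $f=\Phi'(\tau-1)$. We have $\Gamma(t,u_1)=0$ for all $t$,
and $E\{Z\sin(v^\T Z)\}=e^{-1/2}v$. Hence, for $\|g\|\le c$,
\[
\nabla\phi_v(0)=-fae^{-1/2}v,\qquad
\nabla^2\phi_v(g)=-fI+O(\epsilon+\|g\|).
\]
So $\phi_v$ is strongly concave on a fixed ball, on which it is maximized at
\begin{equation}\label{gv}
g_v=-ae^{-1/2}\{v+O(\epsilon)\}.
\end{equation}
Let $\beta_v$ be the corresponding unit vector.

We verify Condition~\ref{c2} with $\beta=\beta_v$. For directions outside the
ball, the larger of the two shortfalls is at least a constant in the base model.
It stays so for small $\epsilon$, because $|\Gamma|\le\epsilon$ and
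$\phi_v(g_v)\ge\phi_v(0)=\Phi(1-\tau)$. In particular, $\beta_v$ is the oracle.
For directions inside the ball, suppose that both shortfalls are at most a small
$\gamma\ge0$. Then $t\ge\tau(b)-C\gamma$, so
$\phi(\beta_v)-\phi(b)\le C\gamma$, and strong concavity gives
$\|b-\beta_v\|^2\le C\gamma$. Thus every pair $(P_{0,v},P_1)$ satisfies
Conditions~\ref{c2}--\ref{c4} with a common $L$.

The Kullback--Leibler divergence of $n_0$ observations from $P_{0,v}$, relative
to the base model, is at most $Cn_0a^2h=C\epsilon^2k$. There are at least
$\max(2,e^{ck})$ unit vectors $v$ at mutual distance at least $1/2$.
By~(\ref{gv}), the corresponding $\beta_v$ are at mutual distance at least $ca$.
Take $\epsilon$ small, and apply Fano's inequality for large $k$ and Pinsker's
inequality to two of the vectors for bounded $k$ (Tsybakov, 2009, Chapter~2). For
some $v$, we obtain $\|\check b-\beta_v\|\ge ca/2$ with probability at least
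$1/4$. By Condition~\ref{c2}, the expected loss of utility is then at least
$ca^2=c\epsilon^2(k/n_0)^{2s/(2s+1)}$.

\section*{References}
\begin{list}{}{\leftmargin 2em\itemindent -2em\itemsep 0pt}
\item Balcan, M.-F., Broder, A., and Zhang, T. (2007). Margin based active
learning. In \emph{Proceedings of the 20th Conference on Learning Theory},
35--50.
\item Bian, M. and Barber, R. F. (2023). Training-conditional coverage for
distribution-free predictive inference. \emph{Electronic Journal of Statistics}
17, 2044--2066.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.
\item Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized
solutions of uncertain convex programs. \emph{SIAM Journal on Optimization} 19,
1211--1230.
\item Cannon, A., Howse, J., Hush, D., and Scovel, C. (2002). Learning with the
Neyman--Pearson and min-max criteria. Technical report, Los Alamos National
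Laboratory.
\item Cheng, C., Liang, R., and Barber, R. F. (2026). Rolling conformal
prediction in sequential model training. arXiv:2609.26951.
\item Cheng, N., Spector, A., and Janson, L. (2025). Chiseling: powerful and
valid subgroup selection via interactive machine learning. arXiv preprint.
\item Feng, H., Ning, Y., and Zhao, J. (2022). Nonregular and minimax estimation
of individualized thresholds in high dimension with binary responses.
\emph{Annals of Statistics} 50, 2284--2305.
\item Fraser, D. A. S. (1951). Sequentially determined statistically equivalent
blocks. \emph{Annals of Mathematical Statistics} 22, 372--381.
\item Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary
response model. \emph{Econometrica} 60, 505--531.
\item Huang, Y. (2026a). Tightening control in Neyman--Pearson linear
classification. arXiv:2607.03590.
\item Huang, Y. (2026b). Cross-audit projection for model risk prediction.
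arXiv:2607.02328.
\item Huang, Y. and Sanda, M. G. (2022). Linear biomarker combination for
constrained classification. \emph{Annals of Statistics} 50, 2793--2815.
\item Kemperman, J. H. B. (1956). Generalized tolerance limits. \emph{Annals of
Mathematical Statistics} 27, 180--186.
\item Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for
multiple testing with side information. \emph{Journal of the Royal Statistical
Society, Series B} 80, 649--679.
\item Liang, R. and Barber, R. F. (2025). Algorithmic stability implies
training-conditional coverage for distribution-free prediction methods.
arXiv:2311.04295.
\item Massart, P. (1990). The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18,
1269--1283.
\item Meisner, A., Carone, M., Pepe, M. S., and Kerr, K. F. (2021). Combining
biomarkers by maximizing the true positive rate for a fixed false positive rate.
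\emph{Biometrical Journal} 63, 1223--1240.
\item Ramponi, F. A. and Campi, M. C. (2018). Expected shortfall: heuristics and
certificates. \emph{European Journal of Operational Research} 267, 1003--1013.
\item Scott, C. and Nowak, R. (2005). A Neyman--Pearson approach to statistical
learning. \emph{IEEE Transactions on Information Theory} 51, 3806--3819.
\item Tong, X., Feng, Y., and Li, J. J. (2018). Neyman--Pearson classification
algorithms and NP receiver operating characteristics. \emph{Science Advances} 4,
eaao1659.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.
\item Tukey, J. W. (1947). Non-parametric estimation II. Statistically
equivalent blocks and tolerance regions---the continuous case. \emph{Annals of
Mathematical Statistics} 18, 529--539.
\item Wang, J., Xia, L., Bao, Z., and Tong, X. (2024). Non-splitting
Neyman--Pearson classifiers. \emph{Journal of Machine Learning Research} 25;
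arXiv:2112.00329.
\item Wilks, S. S. (1941). Determination of sample sizes for setting tolerance
limits. \emph{Annals of Mathematical Statistics} 12, 91--96.
\end{list}

\end{document}
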